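# On the Price of Concentrability in Policy Search Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Policy Search algorithms that solve a discounted Markov Decision Process through calls to an $\epsilon$-approximate greedy operator. For Non-Stationary Direct Policy Iteration, Scherrer (2013) proved a loss of order $\frac{C_{\pi_*}}{(1-\gamma)^2}\epsilon\log\frac1\epsilon$, where $C_{\pi_*}$ is the concentrability constant of an optimal policy. We describe a boosted variant whose loss is at most $\frac{2C_{\pi_*}}{1-\gamma}\epsilon$ after about twice as many calls. After $O(\frac{V_{\max}}{\epsilon}\log C_{\pi_*})$ further calls, its loss is at most $\frac{6}{1-\gamma}\epsilon$, which involves no concentrability constant. The whole trade-off between these two guarantees is optimal. Among the schemes that mix and concatenate the policies returned by the operator, we determine the minimax loss within a factor 6, and asymptotically with its exact constant. The algorithm can be implemented with polynomially many rollouts.

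## 1 Introduction

Approximate Dynamic Programming controls its errors under a sampling distribution $\nu$, but is judged from another distribution $\mu$. Since Kakade and Langford (2002) and Munos (2003), performance bounds have paid for this mismatch by multiplying the error $\epsilon$ by a concentrability constant. Scherrer (2013, 2014) compared these constants and found the smallest to be $C_{\pi_*}$, which only involves an optimal policy $\pi_*$. Conservative Policy Iteration (CPI) has a loss of order $\frac{C_{\pi_*}}{(1-\gamma)^2}\epsilon$ after $O(\frac1{\epsilon^2})$ iterations (Kakade and Langford, 2002). Non-Stationary Direct Policy Iteration (NSDPI) builds on Bagnell et al. (2003) and Scherrer and Lesner (2012). It needs only $O(\frac1{1-\gamma}\log\frac1\epsilon)$ iterations to reach a loss of order

$$
\frac{C_{\pi_*}}{(1-\gamma)^2}\,\epsilon\log\frac1\epsilon
\qquad\text{or}\qquad
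\frac{C^{(1)}_{\pi_*}}{1-\gamma}\,\epsilon, \tag{1}
$$

where $C^{(1)}_{\pi_*}\ge C_{\pi_*}$ is a per-step constant that can be arbitrarily larger (Scherrer, 2013, Theorem 4 and Corollary 5).

Later analyses of CPI improved its iteration and sample complexity (Brukhim et al., 2022; Agarwal et al., 2023; Sherman et al., 2025), but their error floor remains proportional to a mismatch coefficient. Some value-based methods have bounds that are linear in the horizon, again with such a coefficient (Xie and Jiang, 2020; Xi and Xie, 2026). The work closest in spirit to ours is that of Amortila et al. (2024). They remove the amplification of max-norm misspecification in regression, and deduce guarantees for value-based methods under all-policy coverage conditions. Their procedure solves a min-max problem over pairs of predictors and does not use a greedy operator.

We show that, with a greedy operator, concentrability can be paid for in iterations instead of loss, and we determine the rate of exchange. Section 2 fixes the setting. Section 3 describes Boosted NSDPI (BNSDPI). It improves the first bound of (1) by a factor of order $\frac{1}{1-\gamma}\log\frac1\epsilon$, and with more iterations it removes $C_{\pi_*}$ from the loss. Section 4 gives an implementation with rollouts. Section 5 proves a matching lower bound for a family of schemes that includes CPI, NSDPI and Direct Policy Iteration (DPI; Lazaric et al., 2010).

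Several ingredients are borrowed. Our weights are those of boost-by-majority and drifting games (Freund, 1995; Schapire, 2001) and of Hedge (Freund and Schapire, 1997). Zhai et al. (2021) used boosting to control the tail loss of randomized classifiers. Averaging iterates against the occupancy measure of a fixed policy is familiar from online MDPs (Even-Dar et al., 2009). Our contribution is to show that these tools fit inside the single loop of NSDPI, and that the resulting bound is the minimax loss of the control problem.

## 2 Background

We use the setting of Scherrer (2013). The MDP has a possibly infinite state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, a reward $r:\mathcal S\to[-R_{\max},R_{\max}]$ and a discount factor $\gamma\in(0,1)$. We write $V_{\max}=\frac{R_{\max}}{1-\gamma}$, $T_\pi v=r+\gamma P_\pi v$ and $Tv=\max_\pi T_\pi v$. The integral of $f$ under $\nu$ is $\nu f$. The *loss* of a policy $\pi$ is $\mu(v_{\pi_*}-v_\pi)$.

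Given a distribution $\nu'$ and a function $v$, the operator $\mathcal G_\epsilon(\nu',v)$ returns a deterministic policy $\pi$ that is $(\epsilon,\nu')$-greedy, which means $\nu'(Tv-T_\pi v)\le\epsilon$. DPI and NSDPI always call it with $\nu'=\nu$, while CPI changes $\nu'$ at each iteration.

NSDPI starts from the empty sequence $\sigma_0$, whose value is $r$. It computes $\pi_k=\mathcal G_\epsilon(\nu,v_{\sigma_{k-1}})$ and sets $\sigma_k=\pi_k\sigma_{k-1}$, so that $v_{\sigma_k}=T_{\pi_k}v_{\sigma_{k-1}}$. The error function of iteration $k$ is

$$
e_k=Tv_{\sigma_{k-1}}-T_{\pi_k}v_{\sigma_{k-1}} .
$$

Since $|v_{\sigma_{k-1}}|\le V_{\max}$, this function takes its values in $[0,B]$, where $B=2\gamma V_{\max}$. We assume $0<\epsilon\le B/2$ and set

$$
p=\frac{\epsilon}{B},\qquad m=\left\lceil\frac{\log(1/p)}{1-\gamma}\right\rceil .
$$

Thus $\gamma^m\le p$, and $m$ is at most the number of iterations behind (1).

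**Definition 1.** Let $d_{\pi,\mu}=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$. The constant $C_{\pi_*}\in[1,\infty]$ is the least $C$ such that $d_{\pi_*,\mu}\le C\nu$.

**Remark 1.** The existing algorithms really do lose a factor $C_{\pi_*}$, even with an exact classifier. The following example parallels the regression example of Amortila et al. (2024).

Take states $s_1,s_2$ with reward $R_{\max}$ and an absorbing state $\bot$ with reward $-R_{\max}$. Let $\nu(s_1)=1/C$ and $\nu(s_2)=1-1/C$, where $0<(C-1)p\le1$. A safe action stays in place. A risky action moves to $\bot$ with probability $(C-1)p$ from $s_1$ and $p$ from $s_2$, and otherwise stays. Let $\pi^i$ take the risk in $s_i$ only. Then $\pi^2$ is $(\epsilon,\nu')$-greedy for every $\nu'$ and the value of every policy.

As long as DPI, CPI or NSDPI has only seen $\pi^1$, its queries satisfy $(C-1)\nu'(s_1)\le\nu'(s_2)$ and $v(s_1)\le v(s_2)$. The error of $\pi^1$ is then no larger than that of $\pi^2$, so an exact minimizer over $\{\pi^1,\pi^2\}$ may return $\pi^1$ forever. For $\mu=\delta_{s_1}$ we have $C_{\pi_*}=C$, and the loss is $\frac{(C-1)\epsilon}{1-\gamma+\gamma(C-1)p}$.

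## 3 Boosted Non-Stationary Direct Policy Iteration (BNSDPI)

We make two changes to NSDPI. We return the policy of a random iteration, so that the loss depends on the errors only through their sum. We also shift the sampling distribution towards the states where this sum may become large.

Let $X_n$ denote a binomial variable with parameters $(n,p)$. Let $h_k=\frac1B\sum_{j=1}^ke_j$ be the normalized cumulated error. We consider two weighting rules, the first of which has a threshold $t\in\{0,\dots,N\}$:

$$
w_k(s)=\mathbb E\min\big\{1,\ (h_{k-1}(s)+X_{N-k}+1-t)_+\big\}, \tag{2}
$$

$$
w_k(s)=\exp\big(h_{k-1}(s)\big). \tag{3}
$$

> **Algorithm 1: BNSDPI**
>
> **input:** a distribution $\nu$, a number of iterations $N>m$, a weighting rule
>
> **initialization:** $\sigma_0=\varnothing$, $h_0=0$
>
> **for** $k=1,\dots,N$:
> - $\nu_k(ds)\leftarrow w_k(s)\,\nu(ds)/\nu w_k$ (or $\nu_k\leftarrow\nu$ if $\nu w_k=0$)
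> - $\pi_k\leftarrow\mathcal G_\epsilon(\nu_k,v_{\sigma_{k-1}})$
> - $\sigma_k\leftarrow\pi_k\sigma_{k-1}$ and $h_k\leftarrow h_{k-1}+e_k/B$
>
> **return:** the policy $\bar\sigma$ that draws $K$ uniformly in $\{m+1,\dots,N\}$ and then loops on $\sigma_K$

With rule (2) and $t=0$, all weights equal 1 and the iterates are those of NSDPI. The guarantee for general $t$ involves the following coefficient.

**Definition 2.** For $1\le C<\infty$, let

$$
\psi_t=t+C\,\mathbb E(X_N-t)_+,\qquad \psi=\min_{t\in\{0,\dots,N\}}\psi_t,\qquad U=\frac{B\,\psi}{(1-\gamma)N}.
$$

The number $\psi$ is the mean of the top $1/C$ fraction of the law of $X_N$, that is, its conditional value at risk (Rockafellar and Uryasev, 2000). Appendix A proves the properties we need.

**Lemma 1.**

1. If a random variable $W\in[0,C]$ has mean 1, then $\mathbb E[X_NW]\le\psi$. Equality holds for some $W=g(X_N)$ with $g$ nondecreasing, and then $\mathbb E[X_N^2\,g(X_N)]\le\psi(1+\psi)$.
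2. We have $Np\le\psi\le CNp$ and $\psi\ge\min\{CNp,1\}$.
3. For all $\lambda>0$, we have $\lambda\psi\le(\exp(\lambda)-1)Np+\log C$.
4. If $1\le\kappa\le\min\{C,\frac1{2p}\}$ and $Np\le\frac{\log C}{2+2\kappa\log(2\kappa)}$, then $\psi\ge\kappa Np$.

We allow an additional error $\zeta\ge0$ in the first bound below, for use in Section 4. The operator $\mathcal G_\epsilon$ corresponds to $\zeta=0$.

**Theorem 1.** *With rule (2), suppose that $\nu(w_ke_k)\le\epsilon\,\nu w_k+\zeta$ for all $k$. Then, for every $\mu$ with $C_{\pi_*}\le C$,*

$$
\mu(v_{\pi_*}-v_{\bar\sigma})\le\frac{B(\psi_t+\gamma^{m+1})+NC\zeta}{(1-\gamma)(N-m)}. \tag{4}
$$

*With rule (3), write $\epsilon_k=\nu_ke_k$. Then, for every $\mu$,*

$$
\mu(v_{\pi_*}-v_{\bar\sigma})\le\frac{2\sum_{k=1}^N\epsilon_k+B\big(\mathrm{KL}(d_{\pi_*,\mu}\|\nu)+\gamma^{m+1}\big)}{(1-\gamma)(N-m)}. \tag{5}
$$

*Proof.* See Appendix B, which also proves the two corollaries below. ∎

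For a given $\mu$, the best choice of $K$ is at least as good as a random one. One of the deterministic periodic policies therefore satisfies the same bounds.

**Corollary 1.** *Run BNSDPI with rule (2) and $N\ge2m+1$.*

1. *With $t=0$, for every $\mu$,*
$$\mu(v_{\pi_*}-v_{\bar\sigma})\le\frac{2\,C_{\pi_*}}{1-\gamma}\,\epsilon .$$
2. *If $C_{\pi_*}\le C$ and $t$ minimizes $\psi_t$, the loss is at most $\frac{N+1}{N-m}\,U$. This bound tends to $\frac{\epsilon}{1-\gamma}$ as $N\to\infty$. As soon as $N\ge\frac B\epsilon\log C$,*
$$\mu(v_{\pi_*}-v_{\bar\sigma})\le\frac{6}{1-\gamma}\,\epsilon .$$

The first statement calls the operator at $\nu$ only, so it has exactly the assumptions of (1). It combines the smaller constant of the first bound of (1) with the horizon dependence of the second. The second statement also calls the operator at the distributions $\nu_k$, and leaves $C_{\pi_*}$ only in a logarithm in the number of iterations.

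Bound (5) can be finite when $C_{\pi_*}=\infty$. It even allows us to dispense with any assumption on $\nu$.

**Corollary 2.** *Let $u$ be the uniformly random policy. For any MDP and any $\mu$, run BNSDPI with rule (3) and $\nu=d_{u,\mu}$. If $N\ge\max\big\{2m+1,\frac{B\log|\mathcal A|}{(1-\gamma)\epsilon}\big\}$, the loss is at most $\frac{6\epsilon}{1-\gamma}$.*

This corollary counts calls to the operator. It does not claim that its distributions $\nu_k$ can be sampled efficiently.

## 4 BNSDPI with Rollouts

With rule (2), the weights lie in $[0,1]$, and each iteration is a weighted classification problem on states drawn from $\nu$. We now check that this problem can be built from simulations.

Let $\Pi$ be a finite class of deterministic policies. Draw $M$ states $s_1,\dots,s_M$ independently from $\nu$, once and for all. At iteration $k$, for each $i$ and $a$, average $J$ fresh rollouts to obtain an estimate $\hat Q_k(s_i,a)$ of

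$$
Q_k(s_i,a)=\gamma\int v_{\sigma_{k-1}}(s')\,P(ds'|s_i,a).
$$

Set $\hat e_k^\pi(s_i)=\max_a\hat Q_k(s_i,a)-\hat Q_k(s_i,\pi(s_i))$. Compute $\hat w_k(s_i)$ from (2), with $\frac1B\sum_{j<k}\hat e_j^{\pi_j}$ in place of $h_{k-1}$. Finally, let $\pi_k$ minimize $\sum_i\hat w_k(s_i)\hat e_k^\pi(s_i)$ over $\Pi$.

**Theorem 2.** *Assume $C_{\pi_*}\le C$. Assume also that, for every distribution $\nu'\le\frac Cp\nu$ and every finite sequence $\sigma$ of policies of $\Pi$, some $\pi\in\Pi$ is $(\epsilon,\nu')$-greedy with respect to $v_\sigma$. Let $\delta\in(0,1)$, let $t$ minimize $\psi_t$, and take*

$$
N\ge\max\Big\{2m+1,\frac{\log C}{p}\Big\},\qquad
M\ge\frac{8C^2}{p^2}\log\frac{4N|\Pi|^N}{\delta},\qquad
J\ge\frac{32N^2C^2}{p^2}\log\frac{4NM|\mathcal A|}{\delta}.
$$

*The procedure simulates at most $N^2MJ|\mathcal A|$ transitions. With probability at least $1-\delta$, its loss is at most $\frac{10\,\epsilon}{1-\gamma}$.*

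*Proof.* See Appendix C. ∎

Thus $C$ affects the amount of data but does not multiply the approximation error of $\Pi$. The class in Remark 1 satisfies the assumption of Theorem 2, so the improvement over DPI, CPI and NSDPI holds for one and the same policy class.

## 5 General Policy Search Schemes

We now show that the curve $N\mapsto U$ cannot be improved by choosing other distributions, or by mixing and concatenating the policies differently.

**Definition 3.** A *schedule* over $\pi_0,\dots,\pi_k$ is a finite or infinite random sequence of indices $(\iota_0,\iota_1,\dots)$, drawn independently of the trajectory. It plays $\pi_{\iota_j}$ at time $j$. Its value is the expectation, over this draw, of the value of the sequence.

An *$N$-call scheme* is given the whole MDP, $\nu$, $\epsilon$, $C$ and an initial policy $\pi_0$, but not $\mu$. At step $k\le N$, it chooses any distribution $\nu_k$ and any schedule over $\pi_0,\dots,\pi_{k-1}$, with value $v$, as functions of the past. It receives a policy $\pi_k$ that is $(\epsilon,\nu_k)$-greedy with respect to $v$. It finally returns an infinite schedule over $\pi_0,\dots,\pi_N$.

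The *minimax loss* $\mathcal L_N$ is the infimum, over these schemes, of the worst-case loss. The worst case is over the MDP (with $\gamma$ and $R_{\max}$ fixed), $\nu$, $\pi_0$, the answers of the operator, and all $\mu$ such that $C_{\pi_*}\le C$ for some optimal $\pi_*$.

The stochastic mixtures of CPI are schedules with i.i.d. indices. Hence DPI, CPI, CPI($\alpha$), NSDPI, BNSDPI and the periodic algorithms of Scherrer and Lesner (2012) are all schemes in this sense. None of them takes $\mu$ as an input. Some such ignorance is needed for $C$ to matter, since a scheme that knew both $\mu$ and the MDP could query at $d_{\pi_*,\mu}$.

**Theorem 3.** *For all $N\ge1$ and $C\ge1$,*

$$
\mathcal L_N\ \ge\ \max\left\{\frac{U}{1+\frac{\gamma}{(1-\gamma)N}+\frac{U}{2V_{\max}}},\ \ B\gamma^N\right\}.
$$

*The bound is witnessed by finite deterministic MDPs.*

*Proof.* See Appendix D. ∎

The second term shows that a loss of order $\epsilon$ needs a number of calls of order $\log\frac1\epsilon/\log\frac1\gamma$, even when $C=1$. The first term matches Corollary 1.

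**Corollary 3.** *For all $N\ge2m+1$ and $C\ge1$,*

$$
\tfrac13\min\{U,2V_{\max}\}\ \le\ \mathcal L_N\ \le\ 2\min\{U,2V_{\max}\}.
$$

*Moreover, $\mathcal L_N/U\to1$ along any sequence of parameters for which $m/N\to0$ and $U/V_{\max}\to0$. Two regimes are worth noting.*

1. *If $N\le\frac{B}{C\epsilon}$, then $U=\frac{C\epsilon}{1-\gamma}$.*
2. *If $1\le\kappa\le\min\{C,\frac{1-\gamma}{2p}\}$ and $N\le\frac{B\log C}{\epsilon\,(2+2\kappa\log(2\kappa))}$, then $\mathcal L_N\ge\frac{\kappa\epsilon}{3(1-\gamma)}$.*

*Proof.* Since $p\le\frac12$, we have $(1-\gamma)N\ge\frac Nm\log2>1$. The lower bound of Theorem 3 is therefore at least $U/(2+\frac U{2V_{\max}})\ge\frac13\min\{U,2V_{\max}\}$. The upper bound follows from Corollary 1, as no loss exceeds $2V_{\max}$. If $m/N\to0$, then $\frac{N+1}{N-m}\to1$ and $(1-\gamma)N\to\infty$, which gives the limit. The two regimes follow from Lemma 1(2) and Lemma 1(4), using $\frac{\kappa\epsilon}{1-\gamma}\le\frac B2\le2V_{\max}$ for the second. ∎

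In the first regime, NSDPI with a random stopping time is already optimal. The second shows that order $\frac B\epsilon\log C$ calls are needed to remove $C$ from the loss, as in Corollary 1.

## 6 Discussion, Conclusion and Future Work

The table below compares the guarantees, up to numerical constants. Here $m\approx\frac1{1-\gamma}\log\frac{V_{\max}}\epsilon$.

| Algorithm | Performance bound | Iterations | Reference |
|---|---|---|---|
| CPI | $\frac{C_{\pi_*}}{(1-\gamma)^2}\epsilon$ | $\frac{V_{\max}^2}{\epsilon^2}$ | Kakade and Langford (2002) |
| NSDPI | $\frac{C_{\pi_*}}{(1-\gamma)^2}\epsilon\log\frac{V_{\max}}\epsilon$ or $\frac{C^{(1)}_{\pi_*}}{1-\gamma}\epsilon$ | $m$ | Scherrer (2013) |
| BNSDPI, $t=0$ | $\frac{C_{\pi_*}}{1-\gamma}\epsilon$ | $m$ | Corollary 1 |
| BNSDPI, best $t$ | $\frac{1}{1-\gamma}\epsilon$ | $m+\frac{V_{\max}}{\epsilon}\log C_{\pi_*}$ | Corollary 1 |
| BNSDPI, $\nu=d_{u,\mu}$ | $\frac{1}{1-\gamma}\epsilon$ | $m+\frac{V_{\max}\log\lvert\mathcal A\rvert}{(1-\gamma)\epsilon}$ | Corollary 2 |
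| Minimax loss | $\min\{U,2V_{\max}\}$ | any $N\ge2m+1$ | Corollary 3 |

With few iterations, the constant $C_{\pi_*}$ is unavoidable. With enough iterations, it disappears from the loss, and the binomial coefficient $\psi$ describes the whole transition.

The bounds without $C_{\pi_*}$ require the operator to be accurate at the reweighted distributions. This is part of the operator model, and CPI makes a similar demand at its own distributions. For a policy class, however, it is a stronger condition than accuracy at $\nu$ alone. Some condition of this kind is necessary: in Remark 1, the class $\{\pi^1\}$ is accurate at $\nu$ and still loses a factor of order $C$.

The lower bound concerns schedules, and its MDPs have many actions. It does not cover algorithms that choose among the returned policies according to the current state. Finally, BNSDPI stores all $N$ policies, we have not optimized the sample sizes of Theorem 2, and we have run no experiments. Reducing the memory and finding the optimal sample complexity are natural next steps.

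## Appendix A. Proof of Lemma 1

We use the standard entropy inequality: for distributions $d,\nu$ and bounded $f$,

$$
d f\le\mathrm{KL}(d\|\nu)+\log\nu\exp(f). \tag{6}
$$

**(1)** For every $t$, we have $\mathbb E[X_NW]=t+\mathbb E[(X_N-t)W]\le\psi_t$. Now let $t$ be the least nonnegative integer with $\Pr(X_N>t)\le1/C$. Then $\Pr(X_N\ge t)\ge1/C$. We can therefore set $g=0$ below $t$ and $g=C$ above $t$, and choose $g(t)\in[0,C]$ so that $\mathbb Eg(X_N)=1$. For this $g$, we have $\mathbb E[X_Ng(X_N)]=\psi_t\ge\psi$, hence equality.

For the second moment, couple the variables so that $X_{N-1}\le X_N\le X_{N-1}+1$, and let $G=g(X_{N-1}+1)$. Since $g$ is nondecreasing, $\mathbb EG\ge1$. Thus $G/\mathbb EG$ lies in $[0,C]$ and has mean 1, which gives

$$
\mathbb E[X_{N-1}G]\le\mathbb E[X_NG]\le\psi\,\mathbb EG .
$$

The binomial identity $\mathbb E[X_Nf(X_N)]=Np\,\mathbb Ef(X_{N-1}+1)$ yields $\psi=Np\,\mathbb EG$, and then

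$$
\mathbb E[X_N^2g(X_N)]=Np\,\mathbb E[(X_{N-1}+1)G]\le(1+\psi)\,Np\,\mathbb EG=\psi(1+\psi).
$$

**(2)** Taking $W=1$ gives $\psi\ge Np$. The other claims follow from $\psi_0=CNp$ and $\psi_t\ge1$ for $t\ge1$.

**(3)** Apply (6) to the law of $X_N$ and its reweighting by $g\le C$. This gives $\lambda\psi\le\log C+N\log\big(1+p(\exp(\lambda)-1)\big)$, and we conclude with $\log(1+x)\le x$.

**(4)** If $\kappa Np\le1$, the claim follows from (2) and $\kappa\le C$. Otherwise, let $j=\lceil\kappa Np\rceil$, so that $j\le2\kappa Np\le N$. Using $\binom Nj\ge(N/j)^j$ and $1-p\ge\exp(-2p)$, we get

$$
\Pr(X_N\ge j)\ge\Big(\frac{Np}{j}\Big)^j\exp(-2Np)\ge\exp\big(-Np\,(2\kappa\log(2\kappa)+2)\big)\ge\frac1C .
$$

Applying (1) to $W=\mathbf 1\{X_N\ge j\}/\Pr(X_N\ge j)$ gives $\psi\ge j\ge\kappa Np$. ∎

## Appendix B. Proof of Theorem 1

**Step 1: the loss is controlled by $h_N$.** We start from the recursion of Scherrer (2013). Since $T_{\pi_*}v_{\sigma_{k-1}}\le Tv_{\sigma_{k-1}}=v_{\sigma_k}+e_k$,

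$$
v_{\pi_*}-v_{\sigma_k}\le\gamma P_{\pi_*}(v_{\pi_*}-v_{\sigma_{k-1}})+e_k .
$$

We have $v_{\pi_*}-v_{\sigma_0}\le\gamma V_{\max}$. The value $v_{\sigma_k}$ counts the rewards of times $0,\dots,k$, so the policy $\sigma_k^\infty$ that loops on $\sigma_k$ has value at least $v_{\sigma_k}-\gamma^{k+1}V_{\max}$. By induction,

$$
v_{\pi_*}-v_{\sigma_k^\infty}\le\sum_{j=1}^k(\gamma P_{\pi_*})^{k-j}e_j+B\gamma^k .
$$

Integrate under $\mu$ and sum over $k=m+1,\dots,N$. For a fixed $j$, each power of $\gamma P_{\pi_*}$ is applied to $e_j$ at most once. Since $e_j\ge0$, the total contribution of $e_j$ is at most

$$
\sum_{i\ge0}\mu(\gamma P_{\pi_*})^ie_j=\frac{d_{\pi_*,\mu}\,e_j}{1-\gamma}.
$$

Dividing by $N-m$, we obtain

$$
\mu(v_{\pi_*}-v_{\bar\sigma})\le\frac{B\,\big(d_{\pi_*,\mu}h_N+\gamma^{m+1}\big)}{(1-\gamma)(N-m)}. \tag{7}
$$

**Step 2: rule (2).** We use the potential argument of drifting games. Let $\Phi_k(y)=\mathbb E(y+X_{N-k}-t)_+$. This function is convex, and

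$$
w_k=\Phi_k(h_{k-1}+1)-\Phi_k(h_{k-1}).
$$

Conditioning on one Bernoulli variable gives $\Phi_{k-1}(h_{k-1})=\Phi_k(h_{k-1})+p\,w_k$. Since $e_k/B\in[0,1]$, convexity gives, at every state,

$$
\Phi_k(h_k)\le\Phi_k(h_{k-1})+\frac{e_k}{B}\,w_k=\Phi_{k-1}(h_{k-1})+\frac{w_k(e_k-\epsilon)}{B}.
$$

By assumption, the last term has $\nu$-integral at most $\zeta/B$. Summing over $k$ yields

$$
\nu(h_N-t)_+\le\mathbb E(X_N-t)_++\frac{N\zeta}{B}.
$$

Since $d_{\pi_*,\mu}\le C\nu$,

$$
d_{\pi_*,\mu}h_N\le t+C\,\nu(h_N-t)_+\le\psi_t+\frac{NC\zeta}{B}.
$$

Together with (7), this proves (4).

**Step 3: rule (3).** We have $\exp(x)\le1+2x$ on $[0,1]$, so

$$
\nu\exp(h_k)\le\Big(1+\frac{2\epsilon_k}{B}\Big)\,\nu\exp(h_{k-1}).
$$

Hence $\log\nu\exp(h_N)\le\frac2B\sum_k\epsilon_k$. Inequalities (6) and (7) then give (5). ∎

**Proof of Corollary 1.** We have $\gamma^{m+1}\le p\le\psi_t/N$. With $\zeta=0$, the right side of (4) is therefore at most

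$$
\frac{N+1}{N-m}\cdot\frac{B\psi_t}{(1-\gamma)N},
$$

and $\frac{N+1}{N-m}\le2$. The first statement follows from $\psi_0=CNp$ with $C=C_{\pi_*}$. For the second, Lemma 1(3) with $\lambda=1$ gives $\psi\le2Np+\log C\le3Np$. Letting $N\to\infty$ and then $\lambda\to0$ in Lemma 1(3) shows that $\psi/(Np)\to1$. ∎

**Proof of Corollary 2.** Since $P_{\pi_*}\le|\mathcal A|P_u$, we have $\mu P_{\pi_*}^i\le|\mathcal A|^i\mu P_u^i$. By joint convexity of the divergence,

$$
\mathrm{KL}(d_{\pi_*,\mu}\|d_{u,\mu})\le(1-\gamma)\sum_{i\ge0}\gamma^i\,i\log|\mathcal A|\le\frac{\log|\mathcal A|}{1-\gamma}.
$$

The numerator of (5) is thus at most $(3N+1)\epsilon\le6(N-m)\epsilon$. ∎

## Appendix C. Proof of Theorem 2

Let $e_k^\pi=Tv_{\sigma_{k-1}}-T_\pi v_{\sigma_{k-1}}$. Let $w_k$ be the exact weights (2) associated with the policies that the procedure selects. Set $\xi=\frac{\epsilon}{8NC}$ and $\xi'=\frac{\epsilon}{4C}$.

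**Rollouts.** Each rollout uses at most $N$ transitions, and its return lies in an interval of length $B$. Apply Hoeffding's inequality conditionally on the past, and take a union bound. With probability at least $1-\delta/2$, all $NM|\mathcal A|$ estimates satisfy $|\hat Q_k-Q_k|\le\xi$.

On this event, $|\hat e_k^\pi-e_k^\pi|\le2\xi$ on the sample. The weight (2) is a 1-Lipschitz function of $h_{k-1}$, so $|\hat w_k-w_k|\le2(k-1)\xi/B$. Since $\hat w_k\le1$ and $e_k^\pi\le B$, we get on the sample

$$
|\hat w_k\hat e_k^\pi-w_ke_k^\pi|\le2N\xi .
$$

**States.** The function $w_ke_k^\pi$ takes values in $[0,B]$ and is determined by $(\pi_1,\dots,\pi_{k-1},\pi)\in\Pi^k$. Over all $k$, there are at most $N|\Pi|^N$ such functions. By Hoeffding's inequality, with probability at least $1-\delta/2$, each of them has an empirical mean within $\xi'$ of its $\nu$-integral.

**Conclusion.** On both events, the choice of $\pi_k$ implies

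$$
\nu(w_ke_k)\le\min_{\pi\in\Pi}\nu(w_ke_k^\pi)+2\xi'+4N\xi=\min_{\pi\in\Pi}\nu(w_ke_k^\pi)+\frac\epsilon C .
$$

If $\nu w_k\ge p/C$, then $\nu_k\le\frac Cp\nu$, and the minimum is at most $\epsilon\,\nu w_k$ by assumption. Otherwise, it is at most $B\,\nu w_k\le\epsilon/C$. In both cases, Theorem 1 applies with $\zeta=2\epsilon/C$. This adds $\frac{2N\epsilon}{(1-\gamma)(N-m)}\le\frac{4\epsilon}{1-\gamma}$ to the bound $\frac{6\epsilon}{1-\gamma}$ of Corollary 1. ∎

## Appendix D. Proof of Theorem 3

The operator will force two kinds of mistakes. Each returned policy fails on a fraction of the starting states, chosen as in the majority-vote game of Freund (1995). Each policy also fails when it is used a second time. A schedule must therefore go through many different policies, and it is exposed to the failures of all of them. This is the source of the factor $\frac1{1-\gamma}$.

**The MDP.** Fix a rational $q\in(0,p)$ with denominator $b$, and an integer $\Lambda\ge N+\frac N{p-q}$. Let $Z=\{1,\dots,b^N\}$.

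- The states are the pairs $(z,\omega)$, where $z\in Z$ and $\omega\in\{0,\dots,\Lambda\}^N$ is a word of labels, together with an absorbing state $\bot$.
- The reward is $-R_{\max}$ at $\bot$ and $R_{\max}$ elsewhere.
- For each label $\ell$ there are two actions. The action $\mathrm{fall}_\ell$ leads to $\bot$. The action $\mathrm{go}_\ell$ leads from $(z,\omega_1\cdots\omega_N)$ to $(z,\omega_2\cdots\omega_N\ell)$.

Let $\nu$ be uniform on the states $(z,0\cdots0)$, and let $\pi_0$ always play $\mathrm{fall}_0$. The policy $\pi_*$ that always plays $\mathrm{go}_0$ is optimal and fixes these states. Hence $C_{\pi_*}\le C$ whenever $\mu\le C\nu$.

**The answers.** On receiving the query $(\nu_k,v)$, the operator chooses a label $\ell_k$ and a set $D_k\subset Z$ as follows.

At least $\Lambda-N$ nonzero labels differ from $\ell_1,\dots,\ell_{k-1}$, and a word contains at most $N$ labels. One of these unused labels, which we call $\ell_k$, therefore satisfies

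$$
\nu_k(\ell_k\text{ occurs in }\omega)\le\frac N{\Lambda-N}\le p-q .
$$

The sets $D_1,\dots,D_{k-1}$ partition $Z$ into cells whose sizes are, by induction, multiples of $b^{N-k+1}$. From each cell, put into $D_k$ the fraction $q$ of its points that have the least mass under the $z$-marginal of $\nu_k$. Then $\nu_k(z\in D_k)\le q$.

The operator returns the policy

$$
\pi_k(z,\omega)=\begin{cases}\mathrm{fall}_{\ell_k}&\text{if }z\in D_k\text{ or }\ell_k\text{ occurs in }\omega,\\ \mathrm{go}_{\ell_k}&\text{otherwise.}\end{cases}
$$

Its action at $\bot$ is irrelevant.

**The answers are admissible.** Fix a sequence $\iota$ of indices in $\{0,\dots,k-1\}$ and a starting state $(z,\omega)$. Until the sequence falls, the labels it appends depend only on $\iota$. It falls at the first time $j$ such that $\iota_j=0$, or $z\in D_{\iota_j}$, or $\ell_{\iota_j}$ occurs in the current word.

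Replace the last letter of $\omega$ by $\ell_k$. Since $\ell_k$ differs from $\ell_1,\dots,\ell_{k-1}$, this cannot make the fall happen earlier, so it cannot decrease the value. Averaging over $\iota$, the value $v$ of any schedule over $\pi_0,\dots,\pi_{k-1}$ satisfies, for every label $\ell$,

$$
v(z,\omega_2\cdots\omega_N\ell_k)\ge v(z,\omega_2\cdots\omega_N\ell)\ge v(\bot).
$$

Thus $\mathrm{go}_{\ell_k}$ is exactly greedy at every state. The error of $\pi_k$ vanishes outside a set of $\nu_k$-mass at most $p$, and it is at most $B$ on that set. Hence $\nu_k(Tv-T_{\pi_k}v)\le pB=\epsilon$.

**The distribution $\mu$.** By construction, when $z$ is uniform on $Z$, the events $\{z\in D_k\}$, $k=1,\dots,N$, are independent and have probability $q$. Let $n(z)$ be the number of them that occur. Let $\psi'$ and $g$ be given by Lemma 1(1) with $q$ in place of $p$, and set

$$
\mu(z,0\cdots0)=\frac{g(n(z))}{|Z|}.
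$$

This is a distribution with $\mu\le C\nu$. Under $\mu$,

$$
\mathbb E\,n=\psi',\qquad \mathbb E\,n^2\le\psi'(1+\psi'). \tag{8}
$$

Moreover, given $n$, the set $I(z)=\{k:z\in D_k\}$ is uniform among the subsets of $\{1,\dots,N\}$ of size $n$.

**The loss.** Fix any infinite sequence $\iota$ of indices in $\{0,\dots,N\}$. Let $\tau$ be the time at which it falls when started from $\mu$. Its loss is $2V_{\max}\,\mathbb E\gamma^{\tau+1}$.

A label stays in the word for $N$ steps. For $j\le N$, the event $\tau>j$ thus requires $\iota_0,\dots,\iota_j$ to be nonzero, pairwise distinct, and outside $I(z)$. This is impossible for $j=N$. Hence $\tau\le N$, and the loss is at least $B\gamma^N$.

A uniform subset of size $n$ avoids $j+1$ given indices with probability at most $(1-n/N)^{j+1}$. Therefore, for all $j\ge0$,

$$
\Pr(\tau>j\mid n)\le\Big(1-\frac nN\Big)^{j+1}.
$$

Comparing $\tau$ with a geometric variable gives

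$$
\mathbb E[\gamma^{\tau+1}\mid n]\ge\sum_{j\ge0}\gamma^{j+1}\frac nN\Big(1-\frac nN\Big)^j=\frac{Y}{1+Y},
\qquad\text{where } Y=\frac{\gamma\,n}{(1-\gamma)N}.
$$

By the Cauchy–Schwarz inequality and (8),

$$
\mathbb E\,\frac Y{1+Y}\ge\frac{(\mathbb EY)^2}{\mathbb EY+\mathbb EY^2}\ge\frac{\gamma\,\psi'}{(1-\gamma)N+\gamma(1+\psi')}.
$$

The distribution $\mu$ does not depend on $\iota$, so both bounds hold for every schedule that the scheme may return. In particular,

$$
\mathcal L_N\ge\frac{B\,\psi'}{(1-\gamma)N+\gamma(1+\psi')}.
$$

Finally, $\psi'$ is a minimum of finitely many polynomials in $q$, so $\psi'\to\psi$ as $q\uparrow p$. In the limit, dividing the numerator and the denominator by $(1-\gamma)N$ gives the first term of the theorem. ∎
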